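\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand\mat{\mathbf}
\renewcommand\vec{\mathbf}
\newcommand\dd{\mathrm{d}}
\newcommand\ii{\mathrm{i}}
\newcommand\av[1]{\langle#1\rangle}
\newcommand\etal{\textit{et~al.}}
\newcommand{\Ord}{\mathrm{O}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}

\title{Spectral density of random graphs with given expected degrees\\
from the addition of a single edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the result of Nadakuditi and Newman that, in a
  large random graph with given expected degrees and independent Poisson
  numbers of edges, the modularity and adjacency matrices have a spectral
  density equal to the free multiplicative convolution of the degree
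  distribution with a semicircle.  We assume only that the mean degree
  diverges, at any rate, and that the expected degrees divided by their
  mean have a limiting distribution with mean one.  The proof computes the
  response of the resolvent to one extra edge and solves the resulting
  equation by a sign argument.  It needs no truncation, path counting,
  concentration inequality, or comparison with Gaussian matrices.  It also
  gives an explicit error bound for the Stieltjes transform on an imaginary
  half-line, and it extends to the configuration model with exactly fixed
  degrees.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The eigenvalues of the adjacency and modularity matrices are among the
standard probes of the structure of a network.  To interpret them one needs
to know what they would be in a network that had the same degrees but was
otherwise random.  If every vertex has the same large expected degree, the
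answer is Wigner's semicircle.  Observed degree distributions are usually
broad, however, and then the semicircle no longer applies.

Nadakuditi and Newman~\cite{NN13} found what takes its place.  Their
principal result is that, when the network and its degrees are large, the
spectral density is the free multiplicative convolution of the degree
distribution with a semicircle, and can be computed from one scalar
equation.  They gave two derivations.  The first takes a normalized
modularity matrix to be semicircular and free from the diagonal matrix of
degrees.  The second removes one vertex at a time and relies on the
concentration of a random quadratic form.  Each thus rests on a substantial
input from random matrix theory.

In this paper we prove the result without such input.  We work in the same
model, and assume that the mean degree~$c$ diverges and that the expected
degrees, in units of~$c$, have a limiting distribution with mean one.  The
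proof has two main steps.  (1)~An exact identity for Poisson variables
expresses the mean-square error in the self-consistent equation through the
effect of adding one random edge, and this effect is small.  (2)~On the
imaginary axis, solving the equation amounts to dividing by a number with
real part at least~1, which cannot enlarge the error.  Both steps are
carried out in full in Section~\ref{sec:resolvent}, and what remains is a
routine passage to the limit.  The degrees enter the estimates only as
probabilities or as weights between 0 and~1, so heavy tails need no
separate treatment.  Our subject is the spectral density.  The separate
calculations in Ref.~\cite{NN13} of individual outlying eigenvalues and
their eigenvectors are not considered here.

Rigorous versions of the result, for closely related models, have been
given by several authors, and the limiting equation goes back to work on
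band matrices~\cite{MPK92,Shlyakhtenko96}.  Chakrabarty~\etal~\cite{CHHS}
treat bounded rescaled degrees by replacing the matrix elements with
Gaussian variables and invoking the known Gaussian limit.  Zhu~\cite{Zhu}
treats general bounded variance profiles by truncating the elements,
enumerating closed walks, and bounding the fluctuations of traces.  Closest
to ours in scope is the theorem of Dembo, Lubetzky, and Zhang~\cite{DLZ}
for the configuration model, which allows unbounded rescaled degrees.  Its
proof truncates and rounds the degrees, couples the graph to one with
independent edges, compares moments with those of a Gaussian matrix, and
applies asymptotic freeness.  Adlam and Che~\cite{AC} carry out the
vertex-removal argument with large-deviation and stability estimates, and
obtain a much finer local law when $c$ is a power of the network size and
the rescaled degrees have bounded second moment.  Avena~\etal~\cite{AHM}
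take the limit of large size before that of large degree, for bounded
connection kernels, and ask for the rate of convergence in~$c$.  In the
model studied here we obtain a rate~$1/c$ for the Stieltjes transform on an
imaginary half-line.

Our tools also have precedents.  The Poisson identity is the basis of the
Stein--Chen method~\cite{Chen75}.  Integration by parts was applied to
resolvents by Khorunzhy, Khoruzhenko, and Pastur~\cite{KKP96,Pastur99}.
The idea of bounding a moment of the error in a self-consistent equation in
terms of itself is taken from He and Knowles~\cite{HK17}, Lee and
Schnelli~\cite{LS18}, and especially He, Knowles, and Rosenthal~\cite{HKR},
all of whom use cumulant expansions.  Positivity of real parts was used to
solve equations of this type by Helton~\etal~\cite{HRS07}.  Our
contribution is to note that for this model one exact difference replaces
the whole expansion, and that a suitable choice of weights makes the
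equation stable uniformly over all degree sequences.

\section{The model}
\label{sec:model}
Let $k_1,\ldots,k_n$ be nonnegative real numbers, not all zero, and put
$2m=\sum_j k_j$ and $c=2m/n$.  The adjacency matrix~$\mat{A}$ is symmetric,
and its elements $A_{jl}$ with $j\le l$ are independent Poisson variables
with means $k_jk_l/2m$, so that vertex~$j$ has expected degree~$k_j$.  This
is the model of Ref.~\cite{NN13}; see also Refs.~\cite{CL02,NR06}.  The
modularity matrix~$\mat{B}$ has elements
\begin{equation}
B_{jl} = A_{jl} - \frac{k_jk_l}{2m}.
\end{equation}
We will use the abbreviations
\begin{equation}
\epsilon = \frac{1}{\sqrt{c}},\quad
w_j = \frac{k_j}{c},\quad
q_j = \frac{w_j}{n},\quad
\kappa = \max_j q_j .
\end{equation}
The numbers $q_j=k_j/2m$ sum to one, so $1/n\le\kappa\le1$.  Let $\mu_n$ be
the distribution that gives weight $1/n$ to each eigenvalue
of~$\epsilon\mat{B}$, and $\nu_n$ the one that gives weight $1/n$ to
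each~$w_j$.  Angle brackets denote ensemble averages,
$\rms X=\av{|X|^2}^{1/2}$, and matrix norms are operator norms.

When we let $n\to\infty$ the $k_j$ may depend on~$n$.  Each $\nu_n$ has
mean one, and we assume that there is a distribution~$\nu$ with
\begin{equation}
\nu_n\to\nu \mbox{ weakly},\qquad \int w\>\dd\nu(w) = 1.
\label{eq:hyp}
\end{equation}
For instance, if the $k_j$ are drawn independently from a fixed
distribution~$p$ with finite mean~$c_0>0$, then by the law of large numbers
almost every such sequence has $c\to c_0$ and satisfies~\eqref{eq:hyp},
with $\nu$ the distribution of~$k/c_0$.  No higher moment is needed, so
power laws with any exponent greater than~2 are included.

Condition~\eqref{eq:hyp} implies that $\kappa\to0$.  Indeed, for any $L>0$,
\begin{equation}
\kappa \le \frac{L}{n} + 1 - \int \min(w,L)\>\dd\nu_n(w),
\end{equation}
and the right-hand side vanishes when we let $n$ and then $L$ tend to
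infinity.

\section{Spectrum of the modularity matrix}
\label{sec:spectrum}
For a probability distribution~$\mu$ on the real line we write
\begin{equation}
g_\mu(z) = \int\frac{\dd\mu(x)}{z-x},\qquad
\Phi_\mu(t) = \int\frac{\dd\mu(x)}{t+\ii x}.
\end{equation}
The first is the Stieltjes transform, and the second is a convenient form
of its values on the imaginary axis: $\Phi_\mu(t)=\ii g_\mu(\ii t)$.  Let
$\sigma$ be the semicircle distribution, with density $\sqrt{4-x^2}/2\pi$
on $[-2,2]$.  Its transform satisfies $z=g_\sigma+1/g_\sigma$.

The free multiplicative convolution is specified through the function
$\Gamma_\mu(z)=zg_\mu(z)-1$.  If $\nu$ lives on $[0,\infty)$ and $\mu$ is
symmetric, and neither is concentrated at zero, then
\begin{equation}
\Gamma_\nu(-s) = -\!\int\!\frac{w\>\dd\nu(w)}{s+w},\quad
\Gamma_\mu(\ii s) = -\!\int\!\frac{x^2\>\dd\mu(x)}{s^2+x^2}
\end{equation}
both increase strictly to zero with $s>0$.  Along these half-lines the
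functional inverses are therefore defined for small negative arguments.
The convolution $\nu\boxtimes\sigma$ is the unique symmetric
distribution~$\rho$ for which
\begin{equation}
\Gamma_\rho^{-1}(y)
  = \frac{y}{1+y}\,\Gamma_\nu^{-1}(y)\,\Gamma_\sigma^{-1}(y)
\label{eq:free}
\end{equation}
for all small $y<0$.  This is Voiculescu's product rule for the
$S$-transform~\cite{Voiculescu87,RS07}, in the form valid for unbounded
supports~\cite[Theorems 6 and~7]{AP09}.  We use it only to put a name to
the limit after we have found it.

We can now state the result.

\medskip\noindent\textbf{Theorem.}  \textit{For the model of
Section~\ref{sec:model} the following hold.}
\begin{enumerate}
\item \textit{If \eqref{eq:hyp} holds and $c\to\infty$ as $n\to\infty$,
    then $\mu_n$ converges weakly to $\nu\boxtimes\sigma$, both in
    probability and on average.}
\item \textit{Let $\nu$ be any distribution on $[0,\infty)$ with mean one.
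    For $\Im z>0$ the equation
\begin{equation}
h = \int\frac{w\>\dd\nu(w)}{z-wh}
\label{eq:h}
\end{equation}
has exactly one solution $h(z)$ with $\Im h<0$.  The distribution
$\nu\boxtimes\sigma$ has Stieltjes transform $[1+h^2(z)]/z$.  It has mass
$\nu(\{0\})$ at the origin, and elsewhere has a density, given for almost
every~$x$ by}
\begin{equation}
\rho(x) = -\frac{1}{\pi x}\Im h^2(x+\ii0).
\label{eq:density}
\end{equation}
\item \textit{For every $n$, every sequence of expected degrees, and every
    $t\ge1$,
\begin{equation}
\rms\bigl[\Phi_{\mu_n}(t)-\Phi_{\nu_n\boxtimes\sigma}(t)\bigr]
  \le \frac{8}{c} + 14\sqrt{\kappa}.
\label{eq:bound}
\end{equation}
If \eqref{eq:hyp} holds and $c\to c_0\in(0,\infty]$, then for $t\ge1$}
\begin{equation}
\limsup_{n\to\infty}\,
\rms\bigl[\Phi_{\mu_n}(t)-\Phi_{\nu\boxtimes\sigma}(t)\bigr]
  \le \frac{8}{c_0}.
\label{eq:iterated}
\end{equation}
\end{enumerate}

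To return to the units of Ref.~\cite{NN13}, let $p$ be the distribution of
$k=cw$ and let $\rho_c$ be the semicircle of radius $2/\sqrt{c}$.
Stretching $\nu\boxtimes\sigma$ by the factor~$\sqrt{c}$ turns it into
$p\boxtimes\rho_c$.  With $\tilde h(z)=\epsilon h(\epsilon z)$,
Eqs.~\eqref{eq:h} and~\eqref{eq:density} become
\begin{equation}
\tilde h = \frac1c\int\frac{k\>\dd p(k)}{z-k\tilde h},\qquad
(p\boxtimes\rho_c)(x) = -\frac{c}{\pi x}\Im\tilde h^2,
\end{equation}
which are the formulas of that paper.  Equation~\eqref{eq:iterated}
addresses the order of limits used there, in which $n\to\infty$ first with
$p$ held fixed.  The error that remains is at most $8/c_0$, whatever the
shape of~$p$.  Corrections of order $1/c_0$ are known to occur even when
all expected degrees are equal~\cite{RB88}.

\subsection{The equation on the imaginary axis}
If we put $z=\ii t$ with $t>0$ and $h=-\ii u$, then Eq.~\eqref{eq:h}
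becomes the real equation $F_\nu(u)=0$, where
\begin{equation}
F_\nu(v) = v - \int\frac{w\>\dd\nu(w)}{t+wv}.
\end{equation}
For $v\ge0$ this function is continuous, starts at $-1/t$, and increases
with slope at least~1.  Hence it has a unique zero $u=u(t)$, and
\begin{equation}
0<u\le 1/t,\qquad |v-u|\le|F_\nu(v)|.
\label{eq:slope}
\end{equation}
Multiplying $F_\nu(u)=0$ by~$u$ gives
\begin{equation}
u^2 = \int\frac{wu\>\dd\nu(w)}{t+wu},
\label{eq:usq}
\end{equation}
and therefore
\begin{equation}
\phi_\nu(t) \equiv \int\frac{\dd\nu(w)}{t+wu} = \frac{1-u^2}{t}.
\label{eq:phi}
\end{equation}
Our main task is to show that $\Phi_{\mu_n}$ is close to~$\phi_{\nu_n}$.

\section{The resolvent and the addition of an edge}
\label{sec:resolvent}
Throughout this section $n$, the expected degrees, and $t\ge1$ are fixed.
We write the resolvent as
\begin{equation}
\mat{G} = (t\mat{I}+\ii\epsilon\mat{B})^{-1},
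\end{equation}
so that $\Phi_{\mu_n}(t)=n^{-1}\tr\mat{G}$.  Diagonalizing $\mat{B}$ shows
that
\begin{equation}
\mat{G}^T=\mat{G},\qquad \|\mat{G}\|\le 1/t\le1,\qquad \Re G_{jj}\ge0.
\label{eq:basic}
\end{equation}
In particular every row of $\mat{G}$ has length at most~1, and so
\begin{equation}
\sum_{jl} q_jq_l|G_{jl}|^2 \le \kappa\sum_j q_j\sum_l|G_{jl}|^2 \le \kappa.
\label{eq:rows}
\end{equation}

Now pick two vertices $a$ and~$b$, independently of each other and of the
network, each with probabilities~$q_j$, and add an edge between them.  This
adds to both $\mat{A}$ and $\mat{B}$ the matrix~$\mat{E}$ that has
$E_{ab}=E_{ba}=1$ and zeros elsewhere.  It has norm~1 and rank at most~2.
A prime will mark a quantity evaluated after the addition, and averages now
include the choice of $a$ and~$b$.  The resolvent changes by
\begin{equation}
\mat{G}'-\mat{G} = -\ii\epsilon\,\mat{G}'\mat{E}\mat{G}.
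\label{eq:change}
\end{equation}

The probabilities $P_r$ of a Poisson variable~$N$ with mean~$\lambda$ obey
$rP_r=\lambda P_{r-1}$, so
$\av{(N-\lambda)f(N)}=\lambda\av{f(N+1)-f(N)}$ for bounded~$f$.  We apply
this to~$A_{jl}$, whose mean is $2m\,q_jq_l$, holding the other edges
fixed.  Summing over $j$ and $l$ we find that, for any bounded functions
$f_{jl}$ of the network,
\begin{equation}
\Bigl\langle\sum_{jl}B_{jl}f_{jl}\Bigr\rangle
  = 2m\,\av{f'_{ab}-f_{ab}}.
\label{eq:edge}
\end{equation}
This is the only property of the ensemble that we will use.

\subsection{The self-consistent equation}
\label{sec:equation}
Let $U=\sum_j q_jG_{jj}$.  We will show that the equation
$(t+w_jU)G_{jj}=1$ holds approximately when averaged over vertices.  Take
any nonrandom weights $\tau_j\in[0,1]$ and define
\begin{equation}
Z = \frac1n\sum_j\tau_j\bigl[(t+w_jU)G_{jj}-1\bigr].
\label{eq:defz}
\end{equation}
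With $V=\sum_j q_j\tau_jG_{jj}$, and using the diagonal elements of
$(t\mat{I}+\ii\epsilon\mat{B})\mat{G}=\mat{I}$, we have
\begin{align}
Z &= UV + \frac1n\sum_j\tau_j(tG_{jj}-1)
\label{eq:z1}\\
  &= UV - \frac{\ii\epsilon}{n}\sum_{jl}\tau_jB_{jl}G_{jl}.
\label{eq:z2}
\end{align}
Multiply~\eqref{eq:z2} by the complex conjugate~$\bar Z$ and average.  In
the first term, $UV$ is the mean of $\tau_aG_{aa}G_{bb}$ over $a$ and~$b$.
To the second we apply~\eqref{eq:edge} with $f_{jl}=\tau_jG_{jl}\bar Z$,
noting that $2m\epsilon/n=1/\epsilon$.  This gives
\begin{align}
\av{|Z|^2} &= \av{\tau_aG_{aa}G_{bb}\bar Z}
  - \frac{\ii}{\epsilon}
    \bigl\langle\tau_a(G'_{ab}\bar Z'-G_{ab}\bar Z)\bigr\rangle
\nonumber\\
  &= \av{\tau_a\Delta\bar Z}
  - \frac{\ii}{\epsilon}
    \bigl\langle\tau_aG'_{ab}(\bar Z'-\bar Z)\bigr\rangle,
\label{eq:key}
\end{align}
where, by~\eqref{eq:change},
\begin{equation}
\Delta = G_{aa}G_{bb} - (\mat{G}'\mat{E}\mat{G})_{ab}.
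\end{equation}
It remains to bound $\Delta$ and $Z'-Z$.

Put $\theta=\epsilon+|G_{ab}|$.  For $a\ne b$ we have
\begin{equation}
\Delta = (G_{aa}-G'_{aa})G_{bb} - G'_{ab}G_{ab}.
\label{eq:delta}
\end{equation}
Equation~\eqref{eq:change} gives $|G'_{ab}|\le\theta$ and then
\begin{equation}
|G_{aa}-G'_{aa}| = \epsilon\,|G'_{aa}G_{ba}+G'_{ab}G_{aa}|
  \le 2\epsilon\theta,
\end{equation}
so $|\Delta|\le2\epsilon\theta+\theta|G_{ab}|\le2\theta^2$.  For $a=b$ the
last term of~\eqref{eq:delta} is absent and
$|\Delta|\le\epsilon|G_{aa}|\le\theta^2$.  By~\eqref{eq:rows}, the mean of
$|\Delta|$ over $a$ and $b$ is therefore at most $4(1/c+\kappa)$, for every
network.

Next, if $0\le d_j\le\kappa$ then $\sum_j d_j(G'_{jj}-G_{jj})$ is,
by~\eqref{eq:change}, the trace of a matrix of rank at most~2 and norm at
most $\epsilon\kappa/t^2$.  Its modulus is thus at most
$2\epsilon\kappa/t^2$.  Equation~\eqref{eq:z1} contains three sums of this
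kind, with $d_j=q_j$, $q_j\tau_j$, and $\tau_j/n$.  Since $|U|,|V|\le1$, it
follows that
\begin{equation}
|Z'-Z|\le6\epsilon\kappa.
\label{eq:zchange}
\end{equation}

Equation~\eqref{eq:key} now tells us that
\begin{equation}
(\rms Z)^2 \le 4(1/c+\kappa)\rms Z + 6\kappa,
\end{equation}
and hence
\begin{equation}
\rms Z \le 4(1/c+\kappa)+\sqrt{6\kappa} \le \frac4c + 7\sqrt\kappa.
\label{eq:zbound}
\end{equation}

\subsection{Solution of the equation}
\label{sec:solution}
Let $u_n$ be the zero of $F_{\nu_n}$ and put $\gamma_j=1/(t+w_ju_n)$, so
that
\begin{equation}
\sum_j q_j\gamma_j = u_n,\qquad \frac1n\sum_j\gamma_j = \phi_{\nu_n}(t).
\end{equation}
Both $\tau_j=\gamma_j$ and $\tau_j=u_nw_j\gamma_j$ lie in $[0,1]$, however
large $w_j$ may be.  Call the corresponding sums~\eqref{eq:defz} $Z_1$
and~$Z_2$.  Since $\gamma_j(t+w_jU)=1+(U-u_n)w_j\gamma_j$, they are
\begin{align}
Z_1 &= \Phi_{\mu_n}(t)-\phi_{\nu_n}(t)
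       + (U-u_n)\sum_j q_j\gamma_jG_{jj},
\label{eq:zone}\\
Z_2 &= u_n(U-u_n)\Bigl[1+\sum_j q_jw_j\gamma_jG_{jj}\Bigr].
\end{align}
By~\eqref{eq:basic} the square bracket has real part at least~1, so
\begin{equation}
u_n|U-u_n|\le|Z_2|.
\label{eq:stable}
\end{equation}
The sum in~\eqref{eq:zone} has modulus at most $\sum_jq_j\gamma_j=u_n$.
Therefore $|\Phi_{\mu_n}(t)-\phi_{\nu_n}(t)|\le|Z_1|+|Z_2|$, and
from~\eqref{eq:zbound} we obtain our main estimate:
\begin{equation}
\rms\bigl[\Phi_{\mu_n}(t)-\phi_{\nu_n}(t)\bigr]
  \le \frac8c + 14\sqrt\kappa.
\label{eq:main}
\end{equation}

\section{The limit of large size}
\label{sec:limit}
The theorem follows from Eqs.~\eqref{eq:zbound}, \eqref{eq:stable},
and~\eqref{eq:main} by standard arguments, which we give for completeness.

Assume~\eqref{eq:hyp} and let $u>0$ be the zero of~$F_\nu$.  The function
$w/(t+wu)$ is bounded and continuous in~$w$, so~\eqref{eq:slope}, applied
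to~$\nu_n$, gives
\begin{equation}
|u-u_n|\le|F_{\nu_n}(u)|\to|F_\nu(u)|=0.
\end{equation}
Thus $\phi_{\nu_n}(t)\to\phi_\nu(t)$ by~\eqref{eq:phi}.  Since also
$\kappa\to0$, Eq.~\eqref{eq:main} shows that if $c\to c_0\in(0,\infty]$
then, for $t\ge1$,
\begin{equation}
\limsup_{n\to\infty}\,
\rms\bigl[\Phi_{\mu_n}(t)-\phi_\nu(t)\bigr]\le 8/c_0.
\label{eq:limit}
\end{equation}

We now use the usual continuity argument for Stieltjes
transforms~\cite{GH03}.  Suppose a sequence of probability distributions
has transforms~$\Phi$ that tend to $\phi_\nu(t)$ at every rational $t\ge1$.
Because $1/(t+\ii x)$ vanishes for large~$|x|$, every vague limit point of
the sequence has transform $\phi_\nu$ at these~$t$.  By analyticity and
Stieltjes inversion there is only one measure with this property, and its
mass is $\lim_{t\to\infty}t\phi_\nu(t)=1$, by \eqref{eq:slope}
and~\eqref{eq:phi}.  By Helly's selection theorem the sequence converges
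weakly to it.

Let $c\to\infty$.  Applied to the averages $\av{\mu_n}$, this argument and
Eq.~\eqref{eq:limit} show that they converge to a probability
distribution~$\rho$, with
\begin{equation}
\Phi_\rho(t) = \phi_\nu(t) = \frac{1-u^2}{t}\qquad\mbox{for all $t\ge1$.}
\label{eq:rho}
\end{equation}
Moreover, by~\eqref{eq:limit} every subsequence has a further subsequence
along which, almost surely, $\Phi_{\mu_n}(t)\to\phi_\nu(t)$ for all
rational $t\ge1$, and hence $\mu_n\to\rho$.  So $\mu_n\to\rho$ in
probability.

Every $\nu$ on $[0,\infty)$ with mean one arises in this way: take a
typical sequence $\xi_1,\xi_2,\ldots$ of independent samples from~$\nu$ and
put $k_j=n\xi_j$.  A distribution $\rho$ satisfying~\eqref{eq:rho} thus
exists for every such~$\nu$.

\subsection{The free convolution}
Reflecting $\rho$ about the origin conjugates~$\Phi_\rho$, which
by~\eqref{eq:rho} is real, so $\rho$ is symmetric.  Put $y=-u^2$.
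Equations~\eqref{eq:rho} and~\eqref{eq:usq} say that
$\Gamma_\rho(\ii t)=y$ and $\Gamma_\nu(-t/u)=y$, and as $t$ runs over
$[1,\infty)$ the first of these takes all small negative values.  For the
semicircle, $z=g_\sigma+1/g_\sigma$ gives $\Gamma_\sigma=g_\sigma^2$, and
setting $g_\sigma=-\ii u$ gives $\Gamma_\sigma^{-1}(y)=\ii(1-u^2)/u$.  The
right-hand side of~\eqref{eq:free} is then
\begin{equation}
\frac{-u^2}{1-u^2}\cdot\frac{-t}{u}\cdot\frac{\ii(1-u^2)}{u}
  = \ii t = \Gamma_\rho^{-1}(y).
\end{equation}
Hence $\rho=\nu\boxtimes\sigma$, which proves part~1 of the theorem.  It
also shows that $\phi_\nu(t)=\Phi_{\nu\boxtimes\sigma}(t)$ for $t\ge1$ and
every $\nu$ with mean one, including~$\nu_n$, so Eqs.~\eqref{eq:main}
and~\eqref{eq:limit} are part~3.

\subsection{The spectral density}
For part~2 we leave the imaginary axis.  Along a sequence
satisfying~\eqref{eq:hyp} with $c\to\infty$, consider
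\begin{equation}
h_n(z) = \sum_j q_j
  \bigl\langle[(z\mat{I}-\epsilon\mat{B})^{-1}]_{jj}\bigr\rangle.
\end{equation}
For $\Im z>0$ these functions are analytic, are bounded by $1/\Im z$, and
have negative imaginary part.  For $t\ge1$, Eqs.~\eqref{eq:zbound}
and~\eqref{eq:stable} give $h_n(\ii t)=-\ii\av{U}\to-\ii u$.  By Vitali's
theorem $h_n$ converges on the upper half-plane to an analytic
function~$h$, and $\Im h<0$ by the maximum principle.  Since
$|z-wh|\ge\Im z$, the integral in~\eqref{eq:h} is analytic too.
Equation~\eqref{eq:h} and the relation $g_\rho=(1+h^2)/z$ both hold at
$z=\ii t$ for $t\ge1$, and so they hold throughout the half-plane.

Uniqueness follows from a familiar argument~\cite{SB95}.  For any solution
of~\eqref{eq:h} with $\Im h<0$, the imaginary part of the equation reads
\begin{equation}
\int\frac{w^2\>\dd\nu(w)}{|z-wh|^2}
  = 1 + \frac{\Im z}{\Im h}\int\frac{w\>\dd\nu(w)}{|z-wh|^2} < 1.
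\label{eq:imag}
\end{equation}
Subtracting the equations for two different solutions $h_1$ and $h_2$
would give $\int w^2\,\dd\nu/[(z-wh_1)(z-wh_2)]=1$, which
contradicts~\eqref{eq:imag} by the Cauchy--Schwarz inequality.

Equations~\eqref{eq:h} and~\eqref{eq:imag} also give $|h|<1$.  Thus $h$ has
boundary values almost everywhere, $|g_\rho(z)|\le2/|z|$, and Stieltjes
inversion shows that away from the origin $\rho$ has the
density~\eqref{eq:density}.  Finally, uniqueness gives
$h(\ii t)=-\ii u(t)$ for every $t>0$, and $u(t)\ge u(1)$ for $t\le1$
because $F_\nu$ increases with~$t$.  The mass at the origin is therefore
\begin{equation}
\lim_{t\to0^+}t\Phi_\rho(t)
  = \lim_{t\to0^+}\int\frac{t\>\dd\nu(w)}{t+wu(t)} = \nu(\{0\}).
\end{equation}
This completes the proof of the theorem.

\section{Spectrum of the adjacency matrix}
\label{sec:adjacency}
The difference $\mat{A}-\mat{B}$ has rank one.  By the identity used
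in~\eqref{eq:change}, the difference between
$(t\mat{I}+\ii\epsilon\mat{A})^{-1}$ and $\mat{G}$ also has rank one, and
for $t\ge1$ its norm is at most~2.  The normalized traces of the two
resolvents thus differ by at most~$2/n$.  Hence the theorem holds for the
adjacency matrix as well, with $2/n$ added to the right-hand side
of~\eqref{eq:bound}.

\section{Networks with fixed degrees}
\label{sec:fixed}
In Ref.~\cite{NN13} the Poisson model serves as a stand-in for the
configuration model, in which the degrees are fixed exactly.  Although it
is not needed for the theorem above, the same proof handles that model
directly, if instead of adding an edge we rewire two.  Switchings of this
kind have been used to study the resolvents of random regular graphs in
Refs.~\cite{BKY17,BHKY20}.

Let the $k_j$ be integers with even sum, give vertex~$j$ a set of $k_j$
stubs, and pair the $2m$ stubs uniformly at random.  Multiple edges are
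kept and each self-loop contributes 2 to the diagonal of~$\mat{A}$.  All
other definitions are unchanged.  We show that \textit{the theorem and the
result of Section~\ref{sec:adjacency} hold for this model, with the
constants $8$ and $14$ replaced by an absolute constant.}

Only Section~\ref{sec:equation} made use of the ensemble, so it is enough
to prove that $\rms Z=\Ord(1/c+\sqrt\kappa)$.  Here and below the implied
constants are absolute.  Since $|Z|\le3$ we may assume that $c\ge1$, so
that $\epsilon\le1$ and $1/2m\le\kappa$.

Pick two stubs $s_1,s_2$ uniformly, independently of each other and of the
pairing.  Let $a,b$ be their vertices and $\alpha,\beta$ the vertices of
their respective partners.  If the stubs are distinct and not already
partners, pair them with each other, and pair their former partners with
each other.  Otherwise do nothing.  Primes now refer to this operation.
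For $s_1\ne s_2$ the change in $\mat{A}$ is
\begin{equation}
\mat{E} = \vec{x}\vec{y}^T+\vec{y}\vec{x}^T,\quad
\vec{x}=\vec{e}_a-\vec{e}_\beta,\quad
\vec{y}=\vec{e}_b-\vec{e}_\alpha,
\end{equation}
where the $\vec{e}_j$ are the coordinate vectors.  This matrix has rank at
most~2 and norm at most~4, so $Z'-Z=\Ord(\epsilon\kappa)$ as
in~\eqref{eq:zchange}.

For given $s_1\ne s_2$, each pairing that joins them is produced from
exactly $2m-1$ pairings: from itself, and from two others for each of its
remaining $m-1$ pairs.  The new pairing is thus uniform among those that
join $s_1$ to~$s_2$.  Since the original partner of $s_1$ is uniform among
the other stubs, for functions $f_{jl}=\Ord(1)$ we have
\begin{align}
\frac{1}{2m}\Bigl\langle\sum_{jl}A_{jl}f_{jl}\Bigr\rangle
  &= \av{f_{a\alpha}} = \av{f'_{ab}\mid s_1\ne s_2} \nonumber\\
  &= \av{f'_{ab}} + \Ord(1/m).
\label{eq:switch}
\end{align}
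So~\eqref{eq:edge} holds with an additive error~$\Ord(1)$,
and~\eqref{eq:key} holds with an additive error
$\Ord(\epsilon/n)=\Ord(\kappa)$.

To bound~$\Delta$, we include in $\theta$ all four edges that take part in
the rewiring:
\begin{equation}
\theta = \epsilon + |G_{ab}| + |G_{\alpha\beta}| + |G_{a\alpha}|
         + |G_{b\beta}|.
\end{equation}
For $s_1\ne s_2$ the numbers $(\mat{G}\vec{x})_b$, $(\mat{G}'\vec{y})_a$,
and $\vec{y}^T\mat{G}\vec{x}$ are all~$\Ord(\theta)$.
By~\eqref{eq:change}, $(\mat{G}'\vec{x})_a$ differs from
$(\mat{G}\vec{x})_a$ by
\begin{equation}
-\ii\epsilon\bigl[(\mat{G}'\vec{x})_a\,\vec{y}^T\mat{G}\vec{x}
  + (\mat{G}'\vec{y})_a\,\vec{x}^T\mat{G}\vec{x}\bigr]
  = \Ord(\theta^2).
\end{equation}
Consequently
\begin{align}
(\mat{G}'\mat{E}\mat{G})_{ab}
  &= (\mat{G}'\vec{x})_a(\mat{G}\vec{y})_b
     + (\mat{G}'\vec{y})_a(\mat{G}\vec{x})_b \nonumber\\
  &= (G_{aa}-G_{a\beta})(G_{bb}-G_{b\alpha}) + \Ord(\theta^2),
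\end{align}
and $\Delta=\Ord(\theta^2+|G_{a\beta}|+|G_{b\alpha}|)$.  The last bound
also holds for $s_1=s_2$, since then $a=b$ and $\Delta=G_{ab}^2$.

Given the pairing, $(a,\alpha)$ is independent of $(b,\beta)$, and each of
the four vertices is distributed with probabilities~$q_j$.
By~\eqref{eq:rows}, each of $G_{ab}$, $G_{\alpha\beta}$, $G_{a\beta}$, and
$G_{b\alpha}$ therefore has conditional mean square at most~$\kappa$.  For
$G_{a\alpha}$ we use~\eqref{eq:switch} with $f_{jl}=|G_{jl}|^2|Z|$,
together with $|G'_{ab}|\le|G_{ab}|+4\epsilon$, to get
\begin{align}
\bigl\langle|G_{a\alpha}|^2|Z|\bigr\rangle
  &= \bigl\langle|G'_{ab}|^2|Z'|\bigr\rangle + \Ord(\kappa) \nonumber\\
  &= \Ord\bigl[(1/c+\kappa)\rms Z+\kappa\bigr],
\end{align}
and by symmetry the same holds for~$G_{b\beta}$.  Collecting terms
in~\eqref{eq:key},
\begin{equation}
(\rms Z)^2 = \Ord\bigl[(1/c+\sqrt\kappa)\rms Z+\kappa\bigr],
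\end{equation}
so $\rms Z=\Ord(1/c+\sqrt\kappa)$, as required.

This recovers the convergence theorem of Ref.~\cite{DLZ} for multigraphs,
under~\eqref{eq:hyp} and $c\to\infty$ alone.  The further conditions
imposed there, that $c/n\to0$ and
$n^{-1}\sum_jw_j^2=\mathrm{o}(\sqrt{n/c})$, are not needed.

\section{Conclusions}
We have proved that the rescaled modularity and adjacency spectra of a
random graph with given expected degrees converge to the free
multiplicative convolution of the rescaled degree distribution with a
semicircle, provided the mean degree diverges and the rescaled degrees have
a limiting distribution with mean one.  The probabilistic content of the
proof is the single identity~\eqref{eq:edge}, applied once.  The estimates
use only the bound on the norm of the resolvent and the sign of the real
part of its diagonal.  Replacing the identity by its analog for a rewiring
gives the same result for the configuration model.

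The argument is short because it stays far from the real axis.  For the
same reason it says nothing about individual eigenvalues, such as those
produced by hubs, and its error bound applies to the transform of the
spectrum and not to the density at a point.  It would be of interest to
know how close to the real axis the bound can be taken without further
assumptions on the degrees.

\end{document}
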